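# Near-optimal k-medoids from noisy elite pairwise constraints: a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elite pairwise constraint is a must-link or cannot-link that holds in every optimal partition. We ask how sparse and noisy such constraints can be while still making $k$-medoids easy to approximate. Consider $n$ instances in a metric space, with a criterion that sums distances or squared distances. Suppose that the optimal partition is unique and that its clusters have at least $L$ instances each. Independently, each pair is reported with probability $\pi$, and each report is correct with probability $1/2+\delta$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(1+\varepsilon)$-approximation whenever $\pi\delta^2L^2\ge K(\varepsilon)\log n$. It uses exactly $k$ medoids and needs no separation assumption. Under randomized Gap-ETH, $\log n$ cannot be replaced by $o(\log n)$ in this condition, even for clusters of comparable size. In particular, if all pairs are reported with a fixed noise rate, clusters of size of order $\sqrt{\log n}$ suffice. Known efficient methods for recovering equal-sized clusters from such reports alone need size of order $\sqrt n$. Our guarantee concerns the criterion function and does not assert recovery of the partition.

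**Keywords:** Semi-supervised clustering; Elite pairwise constraints; Noise; $k$-medoids; Approximation scheme

## 1. Introduction

Clustering divides a data set into $k$ groups of similar instances. In $k$-medoids, $k$ instances serve as representatives, and the criterion function adds up the dissimilarities from all instances to their nearest representatives. By the hardness of maximum coverage [3], this problem has no polynomial-time approximation scheme unless P = NP. Semi-supervised clustering tries to do better with the help of must-links and cannot-links [2].

Constraints given by experts may be wrong. For this reason Jiang et al. [1] introduced elite constraints, which hold in every optimal partition. They showed that these are NP-hard to compute, and found experimentally that they lead to better partitions. This raises a quantitative question: how many elite constraints are needed, and how reliable must they be, for an efficient algorithm to reach a near-optimal partition?

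In this paper, every pair is reported independently with probability $\pi$, and a report is correct with probability $1/2+\delta$. A pair cannot be asked again. The dissimilarity is a metric or its square, and every cluster has at least $L$ instances. We show that the answer is governed by the condition

$$\pi\delta^2L^2\ \ge\ K\ln n. \tag{1}$$

For example, suppose that all pairs are reported and that each report is wrong with probability $49\%$. Recovering equal clusters from the reports alone is a planted clique type of problem, and is conjectured to be intractable when $L$ is much smaller than $\sqrt n$ [4]. Condition (1) only asks for $L$ of order $\sqrt{\log n}$. As a second example, suppose that the clusters have comparable sizes. Then (1) asks for $O(k^2\delta^{-2}\log n)$ random constraints, so most instances may appear in no constraint at all.

First, we show that the right side of (1) cannot be reduced to $o(\log n)$, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH). Below the threshold, no polynomial-time algorithm guarantees a fixed ratio smaller than $1+1/e$ for distances, or $1+3/e$ for squared distances. The hard inputs have unique optimal partitions, large clusters of comparable size, and $\delta\le1/4$.

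Second, we give a method named Probe-Medoids. For every fixed $\varepsilon$, it finds a $(1+\varepsilon)$-approximation in polynomial time under (1), with $K$ polynomial in $1/\varepsilon$. The reports may be too weak to classify individual instances, so the method never classifies them. It opens a few auxiliary medoids, after which every badly served cluster fills a constant fraction of some geometrically defined set. Averaging the reports over such sets reveals a good medoid for each of these clusters. A further argument brings the number of medoids back to exactly $k$.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 proves the lower bound. Section 5 presents Probe-Medoids, and Section 6 proves its guarantee. Section 7 concludes.

## 2. Related work

Ashtiani et al. [5] recovered clusterings that satisfy a margin condition from a few same-cluster queries. Ailon et al. [6] removed the margin condition for approximate Euclidean $k$-means, using $\mathrm{poly}(k/\varepsilon)$ queries, and also considered faulty answers. By enumerating all answers, they proved a conditional lower bound that is nearly linear in $k$. Gamlath et al. [7] treated finite metrics as well, with a number of exact queries equal to $O(k^2\log n)$ times a supervised sample bound. These methods choose their own pairs and begin by labelling a sample.

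Mazumdar and Saha [8] studied noisy queries without distances. Their polynomial-time algorithm recovers clusters of size $\Omega(k\delta^{-4}\log n)$. Peng and Zhang [9] reduced the number of queries for larger clusters. For equal clusters, $\pi=1$ and $\delta\le1/4$, known efficient recovery methods need $\delta^2L^2$ of order at least $n$. Chen and Xu [4] conjectured that this barrier is inherent.

Bar-Hillel and Weinshall [10] related the sample complexity of random pairwise constraints to that of class labels. Yi et al. [11] recovered partitions efficiently from logarithmically many random constraints, under a linear relation between features and cluster membership. Ergun et al. [12] approximated clustering objectives using a predictor that labels most instances correctly. Without supervision, a recent preprint [13] identifies $1+2/e$ as the approximation threshold for metric $k$-median with specified candidate centers.

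Condition (1) requires no margin, no linear model and no predictor. It also permits clusters far too small for the known efficient recovery methods.

Several of our tools are borrowed. The tie-breaking in Lemma 1 is from [1], and Lemma 2 is a change-of-measure version of the enumeration in [6]. Lemma 3 is a form of the cloning technique of Brennan et al. [16]. The offsets in Section 5.4 resemble the radii of Mettu and Plaxton [17]. Lemma 7 adapts the isolated pairs of Cohen-Addad et al. [14], and Lemma 8 is the reverse greedy argument of Chrobak et al. [15].

## 3. Notations

Let $X=\{x_1,\ldots,x_n\}$ have a metric $d$. Fix $z\in\{1,2\}$ and $2\le k<n$. Arithmetic on distances is counted at unit cost. For $A,G\subseteq X$, put

$$J(A,G)=\sum_{x\in A}d(x,G)^z,\qquad J(G)=J(X,G).$$

Let $J_{opt}$ be the minimum of $J(G)$ over sets of $k$ medoids. This is the optimal criterion value of [1] for the dissimilarity $d^z$. For a function $f$ on $X$, write $f(A)=\sum_{x\in A}f(x)$. We write $u^+=\max(u,0)$. For $u,v\ge0$ and $0<\varepsilon\le1$, we will use

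$$(u+v)^z\le2u^z+2v^z,\qquad (u+v)^z\le(1+\varepsilon)u^z+(2/\varepsilon)v^z. \tag{2}$$

The *cell* of $a$ in $G$ consists of the instances whose nearest member of $G$ is $a$, with ties broken by index.

Let $S=\{c_1,\ldots,c_k\}\subseteq X$ be an unknown *reference set*. Its cells $C_1,\ldots,C_k$ are called the *clusters*, and each has at least $L$ instances. Put $J_i=J(C_i,c_i)$. Let $\sigma_{xy}=1$ if $x$ and $y$ share a cluster, and $\sigma_{xy}=-1$ otherwise.

Suppose that the optimal partition is unique and that $S$ is its set of medoids. Every instance is then strictly closest to its own medoid, since otherwise moving it would give another partition that is at least as good. Hence the optimal clusters are the cells of $S$, and $\sigma$ is exactly the list of elite constraints. Our algorithm also works for reference sets that are not optimal.

For $0<\pi\le1$ and $0<\delta\le1/2$, a *$(\pi,\delta)$-report* consists of independent variables $Y_{xy}$, one for each unordered pair. The variable $Y_{xy}$ equals $0$, $\sigma_{xy}$ or $-\sigma_{xy}$ with probability $1-\pi$, $\pi(1/2+\delta)$ or $\pi(1/2-\delta)$, respectively. An algorithm receives $X,d,k,L,\pi,\delta$ and one report.

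The *profile* of a nonempty set $A$ is the vector $(|A\cap C_i|/|A|)_{i\le k}$. The *overlap* $\kappa(A,E)$ is the inner product of the profiles of $A$ and $E$. It is the probability that independent uniform instances from $A$ and $E$ share a cluster.

## 4. Intractability below the threshold

Randomized Gap-ETH states that, for some constant $c>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates a fraction $c$ of the clauses.

We use the following consequence, due to Manurangsi [18]. For every fixed $\tau>0$ and every function $f$, no randomized algorithm with running time $f(k)N^{o(k)}$ distinguishes the following two cases for a set system $(U,\mathcal A)$ of size $N$.

- **YES:** some $k$ sets cover $U$.
- **NO:** any $k$ sets cover at most $(1-1/e+\tau)|U|$ elements.

**Lemma 1.** *Let $1\le\rho<1+(2^z-1)/e$. There are constants $\tau,b>0$ and a polynomial-time map from $(U,\mathcal A,k)$ to a data set and numbers $L,\Theta$, with $n\le2L^2$, such that the following hold.*

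- *In the YES case, $J_{opt}\le\Theta$, the optimal partition is unique, and its cluster sizes lie in $[L,bL]$.*
- *In the NO case, $J_{opt}>\rho\Theta$.*

**Proof.** Let $1/\tau\ge10$ be an integer. While some set contains more than $|U|/(\tau k)$ remaining elements, delete its elements. This takes fewer than $\tau k$ steps. Let $U'$ be the set of remaining elements.

In the NO case, averaging shows that any $(1+\tau)k$ or fewer sets cover at most $(1+\tau)(1-1/e+\tau)|U|$ elements. Hence any $k$ sets miss at least $(1/e-3\tau)|U|$ elements of $U'$.

Put $m=|\mathcal A|$, $q=k^2m/\tau^2$, $Z=q|U|$ and $L=\tau Z/k$. The data set has a *set point* $(i,A)$ for each $i\le k$ and $A\in\mathcal A$. Its other instances, called *clients*, are $q$ copies of each element of $U'$ and $k$ padding groups of $L$ instances each. The number of clients is $Z'\le(1+\tau)Z$. Since $km\le\tau^2Z$, we have $n\le2Z\le2L^2$.

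The point $(i,A)$ has distance 1 to padding group $i$ and to the copies of elements of $A$. All other distances are 2.

Now number the pairs $1,2,\ldots$, and move the value $d^z$ of pair $u$ by $2^{-u}$ towards the interior of $[1,2^z]$. All distances remain in $[1,2]$, so they form a metric. Two assignments to medoids that use different sets of pairs now have different costs, so the optimal partition is unique. Each cost, and each difference of two costs, changes by less than 1. Thus the optimal assignment is also optimal for the original distances.

Let $\Theta=Z'+4km+1\le(1+2\tau)Z$.

*Case 1: YES.* A cover gives a solution of original cost at most $Z'+4km$. If an element or a padding group has no medoid at distance 1, the cost is at least $Z'+\min(q,L)-2k\ge Z'+8km$. Thus the optimum has one medoid $(i,A_i)$ for each $i$ and serves every client at distance 1. Cluster $i$ contains padding group $i$, at most $L/\tau^2$ element copies, and at most $km\le L$ set points. We may take $b=3/\tau^2$.

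*Case 2: NO.* At least $(1/e-3\tau)Z$ clients have no medoid at distance 1, and at most $k$ clients are medoids. Hence

$$J_{opt}\ge Z'+(2^z-1)(1/e-3\tau)Z-4k-1\ge\Theta+\big((2^z-1)(1/e-3\tau)-10\tau^2\big)Z.$$

This exceeds $\rho\Theta$ when $\tau$ is small enough. □

A *blank report* is generated as if $\sigma_{xy}=-1$ for all pairs. It can be sampled without knowing the clusters.

**Lemma 2.** *Let $\delta\le1/4$, and let all clusters have at most $bL$ instances. An algorithm that succeeds with probability at least $2/3$ on a true report succeeds on a blank report with probability at least $\frac13\exp(-12b^2k\pi\delta^2L^2)$.*

**Proof.** The two distributions differ only on pairs inside clusters. Each such pair contributes

$$2\pi\delta\ln\frac{1+2\delta}{1-2\delta}\le16\pi\delta^2$$

to the Kullback–Leibler divergence $D$ of the true report from the blank one. Thus $D\le8b^2k\pi\delta^2L^2$. Let $P_0$ be the success probability on a blank report. The data processing inequality gives $D\ge\frac23\ln(1/P_0)-\ln2$, and the claim follows. □

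**Theorem 1.** *Assume randomized Gap-ETH, and let $1\le\rho<1+(2^z-1)/e$. There is a constant $b$ with the following property. For every computable positive function $h$ with $h(k)\to0$, no randomized polynomial-time algorithm finds a $\rho$-approximation with probability $2/3$ on all inputs that have a unique optimal partition, cluster sizes in $[L,bL]$, and a report on that partition with*

$$\pi\delta^2L^2\ge h(k)\ln n.$$

*This remains true if either $\delta=1/4$ or $\pi=1$ is fixed.*

**Proof.** Suppose that such an algorithm exists, and apply Lemma 1 to a set system. Bounded values of $k$ can be solved by enumeration, so assume that $k$ is large. Fix either $\delta=1/4$ or $\pi=1$, and choose the other parameter so that $\pi\delta^2L^2$ lies between $h(k)\ln n$ and $2h(k)\ln n$. Since $n\le2L^2$, this is possible with $\pi\le1$ and $\delta\le1/4$.

Run the algorithm, with its polynomial time limit, on independent blank reports. Answer YES if some output has cost at most $\rho\Theta$. This never happens in the NO case. In the YES case, Lemma 2 shows that $O(n^{24b^2kh(k)})$ runs succeed with probability at least $2/3$. The total time is $N^{o(k)}$, contradicting [18]. □

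Since $k\le n$, the theorem also excludes a threshold of order $o(\log n)$.

## 5. Probe-Medoids method

From now on, $1/\varepsilon\ge1000$ is an integer, and

$$\beta=\varepsilon^{11},\qquad R=3\varepsilon^{-4}+1.$$

### 5.1. Estimating overlaps

The method works in rounds, and each round needs fresh noise.

**Lemma 3.** *Without knowing $\sigma$, one can convert a $(\pi,\delta)$-report into $R$ independent $(\pi/R,\delta/R)$-reports.*

**Proof.** Treat each pair separately, and let $Y$ be its reported value. In $R$ independent reports, the pair is present at least once with probability $\pi_0=1-(1-\pi/R)^R\le\pi$.

If $Y=0$, output only zeros. If $Y\ne0$, output only zeros with probability $1-\pi_0/\pi$. In the remaining case, sample the set of reports that contain the pair from its required distribution, conditioned on being nonempty. Let its size be $m$.

For $y\in\{-1,1\}^m$, put $Q_\pm(y)=\prod_r(1/2\pm y_r\delta/R)$. Output the signs $y$ with probability

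$$\frac{Q_+(y)+Q_-(y)}2+Y\,\frac{Q_+(y)-Q_-(y)}{4\delta}.$$

These numbers sum to 1. They are nonnegative because

$$\frac{|Q_+-Q_-|}{Q_++Q_-}\le\tanh\big(m\operatorname{artanh}(2\delta/R)\big)\le2\delta.$$

Since $\mathbb E[Y\mid Y\ne0]=2\delta\sigma$, the signs have distribution $Q_\sigma$, as required. □

We call these $R$ reports *copies*.

**Lemma 4.** *Let $A'\subseteq A$ and $E'\subseteq E$ be chosen independently of a copy, with $|A|,|E|\ge\beta^2L$. From that copy one can estimate*

$$\frac1{|A||E|}\sum_i|A'\cap C_i|\,|E'\cap C_i|$$

*within $\beta^{18}$, with failure probability at most $2\exp(-\beta^{40}\pi\delta^2L^2/R^3)$.*

**Proof.** Let the copy be $Y$, with parameters $\pi',\delta'$. Put $Z_{xx}=1$, and $Z_{xy}=1/2+Y_{xy}/(4\pi'\delta')$ for $x\ne y$. The sum of $Z_{xy}$ over $A'\times E'$ has mean $\sum_i|A'\cap C_i||E'\cap C_i|$.

Each unordered pair occurs at most twice. The sum therefore has variance at most $|A||E|/(8\pi'\delta'^2)$, and each independent centered term has absolute value at most $1/(\pi'\delta')$. By Bernstein's inequality, a deviation greater than $\beta^{18}|A||E|$ has probability at most $2\exp(-\beta^{36}|A||E|\pi'\delta'^2)$. □

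An estimate is *accurate* if its error is at most $\beta^{18}$. Until the proof of Theorem 2, we assume that all estimates are accurate.

### 5.2. Probes

A probe is a set in which one cluster has a noticeable share and every other cluster has a negligible share. The other clusters together may still fill most of the set.

**Lemma 5.** *Let $\mathcal B$ be a family of $O(n^2)$ sets, each of size at least $\beta L$. In time $n^{O(\beta^{-18})}$, using estimates from a collection of that size determined by $\mathcal B$ and the distances, one can compute a list of entries with the following properties.*

1. *Each entry refers to a cluster, and different entries refer to different clusters.*
2. *Every cluster that fills more than a fraction $\beta$ of some $B\in\mathcal B$ has an entry.*
3. *For every $B\in\mathcal B$, the entry for $C_i$ gives a number $\hat f(B)$ within $\beta$ of $|B\cap C_i|/|B|$.*

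**Proof.** A *candidate* is a set of at least $\beta^2L$ instances obtained by intersecting some $B\in\mathcal B$ with one cell of a set of at most $\beta^{-18}+1$ instances. Enumerate all candidates.

*Testing a candidate.* Let $A$ be a candidate with profile $\alpha$, and let $\alpha_{(1)}\ge\alpha_{(2)}$ be the two largest coordinates. Let $H$ be a cell of a two-element set. Write $\alpha=\alpha'+\alpha''$, where $\alpha'_i=|A\cap H\cap C_i|/|A|$, and put

$$D(A,H)=\|\alpha'\|^2\|\alpha''\|^2-(\alpha'\cdot\alpha'')^2=\sum_{i<j}(\alpha'_i\alpha''_j-\alpha'_j\alpha''_i)^2.$$

Each summand is at most $\alpha_i^2\alpha_j^2$. Equality holds for the pair $i,j$ when $H$ is the cell of $c_i$ in $\{c_i,c_j\}$, because that cell contains $C_i$ and misses $C_j$. Consequently,

$$\alpha_{(1)}^2\alpha_{(2)}^2\le\max_HD(A,H)\le\alpha_{(2)}. \tag{3}$$

Lemma 4 estimates the three inner products in $D(A,H)$. It thus gives $D(A,H)$ within $6\beta^{18}\le\beta^{17}$.

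Accept $A$ as a *probe* if the estimate of $\kappa(A,A)$ is at least $3\beta^2/4$ and every estimate of $D(A,H)$ is at most $2\beta^{17}$. Since $\alpha_{(1)}\ge\kappa(A,A)$, inequality (3) shows that every probe satisfies

$$\alpha_{(1)}\ge\beta^2/2,\qquad\alpha_{(2)}\le\beta^6. \tag{4}$$

Call the cluster with the largest share the *owner* of the probe.

*Property 1.* By (4), two probes have overlap at least $\beta^4/4$ if their owners agree, and at most $2\beta^6$ otherwise. Comparing the estimated overlap with $\beta^5$ decides between these cases. Keep one probe for each owner.

*Property 2.* Suppose that $|B\cap C_i|>\beta|B|$. Form the set consisting of $c_i$ and all $c_j$ with $|B\cap C_j|>\beta^{18}|B|$. Intersect $B$ with the cell of $c_i$ in this set. The result contains $B\cap C_i$ and misses the other selected clusters. It is therefore a candidate with $\alpha_i\ge\beta$ and $\alpha_j\le\beta^{17}$ for all $j\ne i$. By (3), it is accepted.

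*Property 3.* For a retained probe $A$ with owner $C_i$, put

$$\hat f(B)=\hat\kappa(A,B)\big/\sqrt{\hat\kappa(A,A)},$$

where hats denote estimates. By (4), the numerator is within $2\beta^6$ of $\alpha_i|B\cap C_i|/|B|$. The denominator is within $2\beta^6/\alpha_i\le4\beta^4$ of $\alpha_i$, and is at least $\beta/2$. The error is therefore at most $12\beta^3\le\beta$. □

### 5.3. Choosing a medoid for an entry

Let $p:X\to[0,\infty)$ be 1-Lipschitz. It represents the distances paid by a provisional solution. The *gain* of opening $a$ is the function

$$g_a(x)=\big(p(x)^z-d(x,a)^z\big)^+.$$

Its level sets are $B_{a,\theta}=\{x:g_a(x)>\theta\}$ for $\theta\ge0$. A level set is *large* if it has at least $\beta L$ instances.

Apply Lemma 5 to a family that contains all large level sets. For each entry, choose $a$ to maximize

$$\int_{\theta:\ B_{a,\theta}\text{ large}}|B_{a,\theta}|\,\hat f(B_{a,\theta})\,d\theta. \tag{5}$$

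This integral is a finite sum. For the entry of $C_i$, call the maximizer its *medoid* $a_i$ and the maximum its *score* $s_i$. Put $s_i=0$ if $C_i$ has no entry.

**Lemma 6.** *Let $\lambda>0$, and suppose that $g_a(X)\le\Lambda:=17\lambda/\varepsilon^7$ for every $a\in X$. Then every cluster satisfies*

$$p^z(C_i)-s_i\le(1+2\varepsilon)J_i+2\varepsilon^2\lambda. \tag{6}$$

*Every cluster with an entry also satisfies*

$$g_{a_i}(C_i)\ge s_i-\varepsilon^2\lambda. \tag{7}$$

**Proof.** Fix $i$, and write $c=c_i$. Let $u_a$ be the integral of $|B_{a,\theta}\cap C_i|$ over the large levels. Then $u_a\le g_a(C_i)$. Also, the integral of $|B_{a,\theta}|$ over all levels is $g_a(X)\le\Lambda$.

If $C_i$ has an entry, (5) is within $\beta\Lambda\le\varepsilon^2\lambda$ of $u_a$. This gives (7) and $s_i\ge u_c-\varepsilon^2\lambda$. If $C_i$ has no entry, property 2 gives $u_c\le\beta\Lambda$, so again $s_i\ge u_c-\varepsilon^2\lambda$.

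It remains to bound the omitted levels. By (2) and the Lipschitz property,

$$g_c(x)\le\varepsilon d(x,c)^z+(2/\varepsilon)p(c)^z,\qquad p(c)^z\le2g_c(x)+4d(x,c)^z.$$

Summing the second inequality over $C_i$ gives $|C_i|p(c)^z\le2\Lambda+4J_i$. The omitted level sets are nested, so together they contain fewer than $\beta L\le\beta|C_i|$ instances. The first inequality now gives

$$g_c(C_i)-u_c\le\varepsilon J_i+(2\beta/\varepsilon)(2\Lambda+4J_i)\le2\varepsilon J_i+\varepsilon^2\lambda.$$

Finally, $p^z(C_i)-g_c(C_i)\le J_i$. Combining these bounds proves (6). □

### 5.4. Probe-Medoids

#### 5.4.1. Motivation

Lemma 6 supplies at most one medoid per cluster, but it requires all gains to be bounded. We enforce this by opening auxiliary medoids. The same number of medoids must later be deleted, and deletion is expensive when most clusters are far apart.

We therefore start from a constant-factor solution and *freeze* the medoids whose cells seem to represent one cluster each. A frozen medoid stays open. An unfrozen medoid is available only at an added distance, called its *offset*. If the probes find a substantial gain for the cluster of a frozen medoid, that medoid is unfrozen for the next round.

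#### 5.4.2. Probe-Medoids algorithm

For $z=1,2$, a $\rho_0$-approximation can be computed in polynomial time for an absolute constant $\rho_0$ [19]. Starting from it, swap one medoid at a time while this lowers the cost by more than a fraction $\varepsilon/k$. After $O(k/\varepsilon)$ swaps we obtain $T=\{t_1,\ldots,t_k\}$, with cells $V_1,\ldots,V_k$ and cost

$$\Phi=J(T)\le\rho_0J_{opt}.$$

No swap improves $T$ by more than $\varepsilon\Phi/k$. Table 1 gives the full method.

**Table 1.** Probe-Medoids algorithm.

> **1.** Compute $T$ and record it. Split the report into $R$ copies.
>
> **2.** Using the first copy, call $V_j$ *pure* if $|V_j|\ge L/2$ and $\hat\kappa(V_j,V_j)\ge0.9$. Let $I_0$ index the pure cells whose estimated overlap with every other pure cell is below $1/2$.
>
> **3.** For each $\ell=1,\ldots,k$, put $\lambda=\Phi/\ell$ and $\Lambda=17\lambda/\varepsilon^7$, and let the frozen index set be $I=I_0$. Perform one round with each of the remaining $R-1$ copies, as follows.
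>
> **3.1.** Put $r_j=0$ for $j\in I$. For $j\notin I$, define $r_j$ by $|V_j|r_j^z=2\big(J(V_j,t_j)+\lambda/\varepsilon^3\big)$. Let $p(x)=\min_j\big(d(x,t_j)+r_j\big)$.
>
> **3.2.** Start with $W=\emptyset$. While some $a$ has $g_a(X)>\Lambda$, add $a$ to $W$ and replace $p$ by $\min(p,d(\cdot,a))$.
>
> **3.3.** Apply Lemma 5 to the large level sets and the frozen cells. Give each entry a medoid and a score by (5).
>
> **3.4.** Call an entry *attached* to $j\in I$ if its $\hat f(V_j)$ is at least $1/2$. Discard the attached entries of score at most $2\varepsilon\lambda$. Let $Q\subseteq I$ consist of the indices that still have an attached entry.
>
> **3.5.** Let $N$ be the set of medoids of the remaining entries, and put $\bar p=\min(p,d(\cdot,N))$. Form
> $$G=W\cup N\cup\{t_j:j\in I\}\cup\{t_j:j\notin I,\ \bar p(t_j)=r_j\}.$$
>
> **3.6.** While $|G|>k$, delete the medoid whose removal costs least. If $|G|<k$, add arbitrary medoids. Record $G$, and replace $I$ by $I\setminus Q$.
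>
> **4.** Return the recorded solution of least cost.

## 6. Performance analysis

If $\Phi\le J(S)$, the recorded solution $T$ is already good enough. In Sections 6.1 and 6.2 we assume that $J(S)\le\Phi$.

### 6.1. Matched clusters and removable medoids

The next lemma shows that the more clusters $T$ misses, the more medoids can be removed at a controlled cost.

**Lemma 7.** *There are an integer $0\le\ell\le k$ and a matching $M$ between clusters and cells of $T$, both determined by $S$ and $T$, such that the following hold.*

1. *Some set $F$ of at most $k-\ell/3$ medoids has $J(F)\le9\Phi/\varepsilon^2$.*
2. *$|M|\ge k-4\ell$. Every $(i,j)\in M$ has $|V_j\setminus C_i|\le2\varepsilon|V_j|$ and $|C_i\setminus V_j|\le2\varepsilon|C_i|$.*
3. *$\sum_{(i,j)\in M}\big(J(C_i,t_j)-J_i\big)^+\le41\varepsilon\Phi$.*

**Proof.** Put $v(x)=d(x,T)+d(x,S)$ and $w=v^z$, so that $w(X)\le4\Phi$. Let

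$$\Gamma_j=d(t_j,T\setminus\{t_j\}),\qquad\Delta_i=d(c_i,S\setminus\{c_i\}).$$

Call $V_j$ *firm* if $w(V_j)<(\varepsilon\Gamma_j)^z|V_j|$. Call $C_i$ *firm* if $w(C_i)<(\varepsilon\Delta_i)^z|C_i|$. Let $\ell$ be the larger of the numbers of non-firm cells and non-firm clusters.

*Property 1.* Suppose that $\ell$ cells are non-firm; the other case is symmetric. Join each member of $T$ to a nearest other member. Each component of this graph has at most one cycle, so the graph is 3-colorable. Hence we can delete at least $\ell/3$ medoids of non-firm cells while retaining their chosen neighbors. By (2), the resulting cost is at most

$$2\Phi+2w(X)/\varepsilon^z\le9\Phi/\varepsilon^2.$$

*Property 2.* Averaging over a firm cell gives $d(t_j,S)<\varepsilon\Gamma_j$. The open balls of radius $\Gamma_j/2$ around the points $t_j$ are disjoint. At least $k-\ell$ of them belong to firm cells, and each of these contains a member of $S$. At most $\ell$ of these can contain a second member.

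Call $V_j$ *good* if it is firm and its ball contains exactly one member of $S$. At least $k-2\ell$ cells are good. Define good clusters symmetrically; at least $k-2\ell$ clusters are good.

Match a good cell $V_j$ with $C_i$ if its ball contains $c_i$ and $C_i$ is good. This gives at least $k-4\ell$ pairs. In each pair, $t_j$ is the member of $T$ nearest to $c_i$. Thus

$$D:=d(t_j,c_i)<\varepsilon\min(\Gamma_j,\Delta_i).$$

For $x\in V_j\setminus C_i$, the reference medoid of $x$ lies outside the ball around $t_j$. Hence $v(x)\ge\Gamma_j/2$, and firmness gives $|V_j\setminus C_i|\le2\varepsilon|V_j|$. Symmetrically, $v(x)\ge\Delta_i/2$ on $C_i\setminus V_j$, which gives the other bound.

*Property 3.* On $C_i\triangle V_j$ we have $D\le2\varepsilon v(x)$, and one of $d(x,t_j)$ and $d(x,c_i)$ is at most $v(x)$. On this set, therefore,

$$|d(x,t_j)^z-d(x,c_i)^z|\le5\varepsilon w(x).$$

The swap condition gives $J(V_j,t_j)-J(V_j,c_i)\le\varepsilon\Phi/k$. Together these imply

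$$J(C_i,t_j)-J_i\le\varepsilon\Phi/k+5\varepsilon\big(w(C_i)+w(V_j)\big).$$

Summing the right side over $M$ gives at most $41\varepsilon\Phi$. □

**Lemma 8.** *If $|G|>|F|\ge1$, some member of $G$ can be deleted with a cost increase of at most*

$$\frac{J(G)+8J(F)}{|G|-|F|}.$$

**Proof.** For each member of $F$, mark a nearest member of $G$. Every $x$ has a marked medoid within distance $d(x,G)+2d(x,F)$. By (2), moving $x$ there increases its cost by at most $d(x,G)^z+8d(x,F)^z$. Now average over the disjoint cells of the at least $|G|-|F|$ unmarked medoids. □

### 6.2. A successful round

**Lemma 9.** *Suppose that the integer $\ell$ of Lemma 7 is positive. In some round for this value of $\ell$, Step 3.5 produces a set $G$ with*

$$|G|\le k+4\varepsilon^3\ell,\qquad J(G)\le J(S)+63\varepsilon\Phi.$$

**Proof.** *The initial frozen cells.* One cluster, its owner, fills at least a fraction $0.89$ of a pure cell. Two pure cells have overlap at least $0.79$ if their owners agree, and at most $0.21$ otherwise. Thus $I_0$ indexes exactly the pure cells that share their owner with no other pure cell. By Lemma 5, an entry is attached to $j\in I$ exactly when its cluster owns $V_j$.

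By Lemma 7, every matched cell is pure and is owned by its partner. It is excluded from $I_0$ only if its partner also owns an unmatched cell. Hence at most $4\ell$ matched cells are excluded.

*Few cells are ever unfrozen.* Call $V_j$ *quiet* if it has a partner $C_i$ with $J(C_i,t_j)\le\varepsilon\lambda$. Lemma 7 gives $\sum_MJ(C_i,t_j)\le2\Phi$. The number of cells that are not quiet is therefore at most

$$4\ell+2\ell/\varepsilon\le3\ell/\varepsilon.$$

Suppose that a quiet cell is frozen and that its partner has an entry. By (7),

$$s_i\le p^z(C_i)+\varepsilon^2\lambda\le J(C_i,t_j)+\varepsilon^2\lambda\le2\varepsilon\lambda.$$

This entry is discarded, so a quiet cell never enters $Q$. Consequently, in every round,

$$\#\{\text{cells that are unmatched or unfrozen}\}\le3\ell/\varepsilon+4\ell\le4\ell/\varepsilon. \tag{8}$$

The sets $Q$ of the $3\varepsilon^{-4}$ rounds are disjoint and have total size at most $3\ell/\varepsilon$. Fix a round with $|Q|\le\varepsilon^3\ell$.

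*Auxiliary medoids.* After Step 3.1, inequalities (2) and (8) give

$$p^z(X)\le2\Phi+2\sum_{j\notin I}|V_j|r_j^z\le6\Phi+16\Phi/\varepsilon^4\le17\Phi/\varepsilon^4.$$

Each auxiliary medoid lowers this quantity by more than $\Lambda$, so $|W|\le\varepsilon^3\ell$. The resulting $p$ is 1-Lipschitz, and Lemma 6 applies.

*The cost of $\bar p$.* If $C_i$ is matched to a frozen cell $V_j$, then $\bar p^z(C_i)\le J(C_i,t_j)$. The total excess of these clusters over their reference costs is at most $41\varepsilon\Phi$.

By (8), there are at most $4\ell/\varepsilon$ other clusters. If such a cluster has no entry, or has a retained entry, then (6) and (7) give

$$\bar p^z(C_i)\le(1+2\varepsilon)J_i+3\varepsilon^2\lambda.$$

If its entry was discarded, (6) gives the same bound with an additional $2\varepsilon\lambda$. In that case the cluster owns a frozen unmatched cell, so there are at most $4\ell$ such clusters. Summing,

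$$\bar p^z(X)\le J(S)+(41+2+12+8)\varepsilon\Phi\le2\Phi. \tag{9}$$

*Removing the offsets.* We claim that $d(x,G)\le\bar p(x)$ for every $x$. This is immediate unless $\bar p(x)=d(x,t_j)+r_j$ for some $j\notin I$. In that case, the Lipschitz property of $\bar p$ forces $\bar p(t_j)\ge r_j$. The reverse inequality always holds, so $t_j\in G$. The claim and (9) prove the cost bound.

*Counting medoids.* Suppose that $j\notin I$ and $\bar p(t_j)=r_j$. Then $r_j^z\le2\bar p(x)^z+2d(x,t_j)^z$ for every $x$. Summing over $V_j$ gives $\bar p^z(V_j)\ge\lambda/\varepsilon^3$. By (9), there are at most $2\varepsilon^3\ell$ such indices.

Frozen cells have distinct owners, and retained entries refer to distinct clusters. Exactly $|Q|$ clusters occur in both collections. Thus $|I|+|N|\le k+|Q|$, and

$$|G|\le k+|Q|+|W|+2\varepsilon^3\ell\le k+4\varepsilon^3\ell.\qquad\square$$

### 6.3. The approximation guarantee

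**Theorem 2.** *Let $z\in\{1,2\}$ and $0<\varepsilon<1$. There are $K=\mathrm{poly}(1/\varepsilon)$ and a randomized algorithm with running time $n^{\mathrm{poly}(1/\varepsilon)}$ such that the following holds. Let $S$ be any set of $k$ medoids in a metric data set, all of whose cells have at least $L$ instances. Given a $(\pi,\delta)$-report on these cells with*

$$\pi\delta^2L^2\ge K\ln n,$$

*the algorithm returns exactly $k$ medoids of cost at most $(1+\varepsilon)J(S)$, with probability at least $1-1/n$.*

*In particular, if the report concerns the elite constraints of a unique optimal partition, the cost is at most $(1+\varepsilon)J_{opt}$.*

**Proof.** Run Probe-Medoids. We may assume that $J(S)\le\Phi$. Let $\ell$ be as in Lemma 7. If $\ell=0$, all clusters are matched, and $J(T)\le J(S)+41\varepsilon\Phi$.

Suppose that $\ell\ge1$. This value does not depend on the report. In each of its rounds, the collection of possible estimates has size $n^{O(\beta^{-18})}$ and depends only on earlier copies. Take $K=C R^3\beta^{-58}$, with $C$ a sufficiently large absolute constant. By Lemmas 3 and 4 and a union bound, these estimates and those of Step 2 are all accurate with probability at least $1-1/n$.

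Consider the round given by Lemma 9. As long as $|G|>k$ and $J(G)\le2\Phi$, Lemmas 7 and 8 bound the cost of each deletion by

$$\frac{2\Phi+72\Phi/\varepsilon^2}{\ell/3}\le\frac{220\Phi}{\varepsilon^2\ell}.$$

There are at most $4\varepsilon^3\ell$ deletions. By induction, the cost remains at most $J(S)+943\varepsilon\Phi\le2\Phi$ throughout.

Since $\Phi\le\rho_0J(S)$, the output costs at most $(1+943\rho_0\varepsilon)J(S)$. Rescaling $\varepsilon$ gives the stated ratio. The running time follows from Lemma 5. □

**Corollary 3.** *Fix $\varepsilon>0$, and consider metric data sets with a unique optimal partition. A $(1+\varepsilon)$-approximation can be found in randomized polynomial time in each of the following settings.*

1. *All elite constraints are reported with noise, and all clusters have at least $\sqrt{K\ln n}/\delta$ instances.*
2. *All clusters have at least $n/(bk)$ instances, and $\pi=Kb^2k^2\ln n/(\delta^2n^2)\le1$. The expected number of reported constraints is then $O(Kb^2k^2\delta^{-2}\log n)$.*

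*Under randomized Gap-ETH, for $\delta=1/4$, $\varepsilon<1/e$ and a sufficiently large constant $b$, the order $k^2\log n$ in the second setting cannot be replaced by $o(k^2)\log n$.*

**Proof.** Both settings satisfy (1). The inputs of Theorem 1 have $n/(bk)\le L\le n/k$, so the condition of that theorem corresponds to order $h(k)k^2\log n$ reported pairs. □

## 7. Conclusions

We have determined how strong randomly sampled, noisy elite constraints must be for metric $k$-medoids to admit an approximation scheme. For distances and squared distances, it suffices that $\pi\delta^2L^2$ be a large enough multiple of $\log n$. Under randomized Gap-ETH, no threshold of smaller order works in general. Access to the distances thus lets constraints improve the criterion function in regimes where recovering the partition from the constraints alone is believed to be intractable.

Three questions remain. First, the exponent in the running time is a very large polynomial in $1/\varepsilon$, so Probe-Medoids is not a practical method; we do not know whether an exponent independent of $\varepsilon$ is possible. Second, our hard inputs have large clusters and small $\pi\delta^2$. They do not rule out clusters of large constant size in the special case where $\pi=1$ and $\delta$ is fixed. Third, our probes use exact bisectors between data instances, and a different argument is needed for centers that may lie anywhere in Euclidean space.
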